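\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\newcommand{\gcx}{\ge_{\mathrm{cx}}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\newcommand{\dsquare}{\mathop{\square}\displaylimits}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assumptionR}{Assumption R}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Risk Sharing with Mixed Risk Attitudes:\\ An Improvement Theorem and Its Converse}
\author{Claude}
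\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of an integrable loss into nonnegative shares among risk-averse and risk-seeking agents, with no parametric model of preferences. Independent randomization is assumed to be available when two or more agents are risk seeking. We give necessary and sufficient conditions, linear in quantile functions, for an allocation to exist that is less risky than a given benchmark for each risk-averse agent and more risky for each risk-seeking agent, in convex order. The allocation can always be chosen in one form. The risk-averse group shares comonotonically the loss up to a deductible that decreases with the loss, and in each state one risk-seeking agent pays the excess. In particular, every allocation can be improved to one of this form. Conversely, every allocation of this form is Pareto optimal for some strictly concave and strictly convex distortion functions. If preferences are also convex on comonotonic pairs, as distortion risk measures are, then every Pareto optimum minimizes a weighted sum of risks. For bounded losses and continuous concave or convex distortions, we determine the whole Pareto frontier.
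\end{abstract}

\section{Introduction}

Two improvement theorems describe efficient risk sharing among agents with a common attitude toward risk. Any allocation can be replaced by a comonotonic one that all risk-averse agents prefer \citep{LM94}. Given independent randomization, any nonnegative allocation can be replaced by a jackpot allocation, in which one agent takes everything in each state, that all risk-seeking agents prefer \citep{LLWW26}. Both theorems concern only convex order, and so they hold in every decision model. This paper gives the corresponding theorem for a market that contains both kinds of agents.

Optima and equilibria in such markets were studied by \citet{ABCN17,ACGN18} and, under expected utility, by \citet{LLWW26}. Our starting point is Theorem 1 of \citet{GRW25}, which concerns distortion risk measures, nonnegative shares and independent randomization. Its first part says that, under strict risk attitudes, an allocation minimizing total risk is comonotonic within the risk-averse group and counter-monotonic within the risk-seeking group. Its second part, which builds on \citet{GRW24}, replaces each group by a representative agent. The theorem does not say how the loss is divided between the groups. That problem is solved there in special cases, including dominant risk aversion, certain piecewise linear distortions and Bernoulli losses.

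With nonnegative shares, there are also Pareto optima that do not minimize total risk. \citet{GRW26} ask when all of them minimize a weighted sum of risks, which holds if the upper set of attainable risk vectors is convex. They prove convexity, under general constraints, when the distortions are all concave or all convex, and they point out that neither argument applies directly to mixed attitudes. They also treat two agents when one uses Value-at-Risk or the loss is Bernoulli, and they show that convexity can fail for general distortions.

We obtain three main results. They concern nonnegative shares of an integrable loss $X$, and they assume independent randomization only if at least two agents are risk seeking. First, Theorem \ref{th:main} determines exactly which profiles of benchmark distributions can be improved upon, for all agents at once, by an allocation of $X$. The conditions are linear in the quantile functions of the benchmarks. When they hold, the two groups can be given $X\wedge D$ and $(X-D)_+$, where $D$ is an explicit deductible that is counter-monotonic with $X$. Second, Theorem \ref{th:char} shows that this division, with comonotonic and jackpot sharing inside the groups, characterizes the allocations that are Pareto optimal for some strictly risk-averse and strictly risk-seeking preferences. This extends the first part of the theorem of \citet{GRW25} to all such preferences and all Pareto optima, adds the structure across groups, and proves that no further restriction holds in general. Third, Theorem \ref{th:frontier} reduces the problem between the representative agents to the choice of $D$. It also proves that the upper risk set is convex when preferences are convex on comonotonic pairs, which settles the mixed case of the question of \citet{GRW26} for nonnegative shares.

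Several ingredients have earlier sources. The necessity of our conditions is a version of the quantile inequality of \citet[Theorem 1]{ELW18}; our contribution is their sufficiency. Deductibles that decrease with the loss are known as disappearing deductibles. They arise under expected utility with economies of scale in claim costs \citep{HMS83}, and under ambiguity \citep{G14}. Our construction uses a convex minorant, as in the least majorized solutions of \citet{V71} and the ironing of \citet{M81}.

Section \ref{sec:2} sets up the model, and Sections \ref{sec:3}--\ref{sec:5} prove the three theorems in turn. Section \ref{sec:6} applies them to compute the Pareto frontier for distortion risk measures, and Section \ref{sec:7} offers closing remarks.

\section{Problem formulation}\label{sec:2}

Fix an atomless probability space $(\Omega,\mathcal F,\p)$. Let $\cX$ be either $L^1_+$ or $L^\infty_+$, the nonnegative integrable or nonnegative bounded random variables. Relations between random variables hold almost surely, and ``increasing'' and ``decreasing'' are meant in the weak sense. Lebesgue measure is written $|\cdot|$. The allocations of a loss $X\in\cX$ form the set
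$$
\mathbb A_n(X)=\Big\{\mathbf X=(X_1,\dots,X_n)\in\cX^n:\ \sum_{i=1}^nX_i=X\Big\}.
$$
Fix $1\le m<n$. The agents in $I=\{1,\dots,m\}$ will be risk averse, and those in $J=\{m+1,\dots,n\}$ risk seeking. For an allocation $\mathbf X$, the group totals are $Y=\sum_{i\in I}X_i$ and $Z=\sum_{j\in J}X_j$.

\begin{assumptionR}
Either $n-m=1$, or some uniform random variable is independent of $X$.
\end{assumptionR}

For $W\in\cX$, write $S_W(t)=\p(W>t)$ and
$$
Q_W(u)=\inf\{t\ge0:S_W(t)\le u\},\qquad u>0.
$$
Thus $Q_W$ is decreasing and vanishes on $[1,\infty)$. A \emph{rank} of $W$ is a uniform random variable $V$ on $(0,1)$ with $W=Q_W(V)$. Ranks exist because the space is atomless. A \emph{tail event} of $W$ is an event on which $W$ is at least as large as on its complement. For every event $B$,
\begin{equation}\label{eq:HL}
\E[W\one_B]\le\int_0^{\p(B)}Q_W,\qquad\text{with equality if $B$ is a tail event of $W$.}
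\end{equation}

Random variables are comonotonic if they are increasing functions of one random variable. A $[0,\infty]$-valued random variable $D$ is counter-monotonic with $X$ if $(X,-D)$ is comonotonic. This is a property of the joint law of $(X,D)$. It is equivalent to $D=\delta(V)$ for some rank $V$ of $X$ and some increasing $\delta:(0,1)\to[0,\infty]$.

We write $W\lcx W'$ if $\E[\phi(W)]\le\E[\phi(W')]$ for all convex $\phi$. We use the following known facts about elements of $L^1_+$.
\begin{itemize}
\item[(F1)] If $\E[W]=\E[W']$, then $W\lcx W'$ is equivalent to $\int_0^uQ_W\le\int_0^uQ_{W'}$ for all $u\in[0,1]$, and also to $\E[(W-t)_+]\le\E[(W'-t)_+]$ for all $t\ge0$ \citep[Section 3.A]{SS07}.
\item[(F2)] If $W\lcx W'$, there are copies $\hat W\eqd W$ and $\hat W'\eqd W'$ on some probability space with $\E[\hat W'\mid\hat W]=\hat W$ \citep{S65}.
\item[(F3)] If $W=\sum_iW_i$, there are increasing functions $f_i$ summing to the identity with $f_i(W)\lcx W_i$ for all $i$ (\citealp{LM94}; \citealp[Theorem 10.50]{R13}). Necessarily $f_i$ is $1$-Lipschitz and $f_i(W)\ge0$.
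\item[(F4)] For $U$ uniform on $(0,1)$, we have $\sum_iW_i\lcx\sum_iQ_{W_i}(U)$ \citep{DDGKV02}. The two sides have the same law if and only if the $W_i$ are comonotonic \citep{C10}.
\end{itemize}

Agent $i$ minimizes a functional $\rho_i:\cX\to\R$. A functional $\rho$ is \emph{risk averse} if $W\lcx W'$ implies $\rho(W)\le\rho(W')$. It is \emph{strictly} risk averse if, in addition, this inequality is strict whenever the two laws differ. It is (strictly) \emph{risk seeking} if $-\rho$ is (strictly) risk averse. All these functionals are law invariant. An allocation is \emph{Pareto optimal} if no allocation lowers one of the values $\rho_i(X_i)$ without raising another. The inf-convolution $\dsquare_{i=1}^n\rho_i(X)$ is the infimum of $\sum_i\rho_i(X_i)$ over $\mathbb A_n(X)$.

For an increasing, absolutely continuous $h:[0,1]\to\R$ with $h(0)=0$, let
$$
\rho_h(W)=\int_0^\infty h(S_W(t))\dd t=\int_0^1Q_W(u)h'(u)\dd u.
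$$
We require $h$ to be Lipschitz when $\cX=L^1_+$. If $h(1)=1$, then $h$ is a distortion function and $\rho_h$ a distortion risk measure \citep{Y87}. If $h$ is concave or convex and $W\lcx W'$, integration by parts gives
$$
\rho_h(W')-\rho_h(W)=-\int_{(0,1)}\Big(\int_0^u(Q_{W'}-Q_W)\Big)\dd h'(u).
$$
The inner integral is continuous and nonnegative. Hence $\rho_h$ is (strictly) risk averse if $h$ is (strictly) concave, and (strictly) risk seeking if $h$ is (strictly) convex.

\section{Problem reduction}\label{sec:3}

We begin by comparing allocations without reference to particular preferences. An allocation $\mathbf X$ \emph{improves on} a profile of benchmarks $\boldsymbol\xi=(\xi_1,\dots,\xi_n)\in\cX^n$ if
$$
X_i\lcx\xi_i\quad(i\in I)\qquad\text{and}\qquad X_j\gcx\xi_j\quad(j\in J).
$$
Only the laws of the benchmarks matter, and they need not add up to $X$. We will show that it is enough to consider the following allocations.

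\begin{definition}
An allocation $\mathbf X\in\mathbb A_n(X)$ is a \emph{deductible--jackpot allocation} if
\begin{itemize}
\item[(D1)] $(X_i)_{i\in I}$ is comonotonic;
\item[(D2)] $X_jX_l=0$ for all distinct $j,l\in J$;
\item[(D3)] $Y=X\wedge D$ and $Z=(X-D)_+$ for some $[0,\infty]$-valued $D$ that is counter-monotonic with $X$.
\end{itemize}
\end{definition}

If $X$ has a continuous distribution, $D$ is simply a decreasing function of $X$. The next lemma constructs the deductible as a function of the rank.

\begin{lemma}\label{lem:ded}
Let $x,z:(0,N)\to[0,\infty)$ be decreasing and integrable, where $0<N<\infty$, and suppose that $\int_0^sz\le\int_0^sx$ for all $s\in[0,N]$. There is an increasing $\delta:(0,N)\to[0,\infty]$ such that $y^*=x\wedge\delta$ and $z^*=(x-\delta)_+$ satisfy the following.
\begin{itemize}
\item[(a)] $\int_0^sz^*\ge\int_0^sz$ for all $s\in[0,N]$, with equality at $s=N$.
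\item[(b)] Let $t\ge0$, $a=|\{\delta\le t\}|$ and $b=|\{x>t\}|$. If $a\ge b$, then $y^*\le t$ a.e. If $a<b$, then
$$
\int_0^N(y^*-t)_+=\int_a^b(x-t)-\int_a^Nz .
$$
\end{itemize}
\end{lemma}

\begin{proof}
If $z=0$, take $\delta=\infty$. Otherwise, for $d\ge0$ put
$$
\Delta_d(s)=\int_s^N\big(z-(x-d)_+\big),\qquad s\in[0,N].
$$
Choose $s_1>0$ with $\int_{s_1}^Nz>0$. For large $d$ we have $d\ge x(s_1)$ and $\int_0^N(x-d)_+\le\int_{s_1}^Nz$, and then $\Delta_d\ge0$ on $[0,N]$. Since $|\Delta_d-\Delta_{d'}|\le N|d-d'|$, there is a smallest $d\ge0$ with $\Delta_d\ge0$ on $[0,N]$. Fix this $d$, and set
$$
\Phi(s)=\int_0^s\big((x\vee d)-z\big),\qquad \ell(s)=\Phi(N)-d(N-s).
$$
Then $\Phi\ge0$ by hypothesis, and $\Phi-\ell=\Delta_d\ge0$.

Let $\Gamma$ be the greatest convex minorant of $\Phi$, and let $\delta$ be its right derivative. As $\Phi$ is continuous, $\Gamma$ is continuous, agrees with $\Phi$ at $0$ and $N$, and is affine on each component of $\{\Gamma<\Phi\}$. From $\Gamma\ge0=\Gamma(0)$ we get $\delta\ge0$. From $\Gamma\ge\ell$ and $\Gamma(N)=\ell(N)$ we get $\delta\le d$.

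We claim that
\begin{equation}\label{eq:flat}
\delta=d\quad\text{a.e. on }\{x<d\}.
\end{equation}
Let $p=|\{x\ge d\}|$. We may assume $p<N$. Suppose that $\Delta_d>0$ on $[0,p]$. Then $\Delta_d\ge\gamma$ on $[0,p']$ for some $\gamma>0$ and $p'\in(p,N)$, and $x(p')<d$. Put $\varepsilon=\min\{\gamma/N,\,d-x(p')\}$. On $[0,p']$ we have $\Delta_{d-\varepsilon}\ge\gamma-N\varepsilon\ge0$, and for $s\ge p'$ we have $\Delta_{d-\varepsilon}(s)=\int_s^Nz\ge0$. This contradicts the minimality of $d$. Hence $\Delta_d(s_0)=0$ for some $s_0\le p$. The convex function $\Gamma\ge\ell$ then agrees with $\ell$ at $s_0$ and $N$, and so on all of $[s_0,N]$. This proves \eqref{eq:flat}.

By \eqref{eq:flat} and $\delta\le d$, we have $z^*=(x\vee d)-\delta$ a.e. Therefore
\begin{equation}\label{eq:gap}
\int_0^s(z^*-z)=\Phi(s)-\Gamma(s),
\end{equation}
which gives (a).

For (b), note that $\{y^*>t\}=\{\delta>t\}\cap\{x>t\}$. This set is null if $a\ge b$. If $a<b$, it equals $(a,b)$ up to endpoints, and $t<d$ because $\delta\le d$. On $(b,N)$ we then have $x\le t<d$, so $z^*=0$ a.e.\ there by \eqref{eq:flat}. Moreover, either $a=0$ or $\Gamma$ is affine on no neighborhood of $a$. In both cases $\Gamma(a)=\Phi(a)$. Using \eqref{eq:gap} at $a$ and $N$, we obtain $\int_a^bz^*=\int_a^Nz^*=\int_a^Nz$. Since $y^*=x-z^*$, (b) follows.
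\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $X\in\cX$ satisfy Assumption R. For $\boldsymbol\xi\in\cX^n$, the following are equivalent.
\begin{itemize}
\item[(i)] Some allocation of $X$ improves on $\boldsymbol\xi$.
\item[(ii)] $\sum_{i=1}^n\E[\xi_i]=\E[X]$, and for all $\beta\in[0,1]$ and $(\alpha_j)_{j\in J}\in[0,1]^J$, with $\alpha=\sum_{j\in J}\alpha_j$,
\begin{equation}\label{eq:crit}
\int_\alpha^{\alpha+\beta}Q_X\ \le\ \sum_{i\in I}\int_0^\beta Q_{\xi_i}+\sum_{j\in J}\int_{\alpha_j}^1Q_{\xi_j}.
\end{equation}
\item[(iii)] Some deductible--jackpot allocation of $X$ improves on $\boldsymbol\xi$.
\end{itemize}
The deductible in (iii) can be chosen so that it does not depend on $(\xi_i)_{i\in I}$.
\end{theorem}

\begin{proof}
The implication (iii) $\Rightarrow$ (i) is trivial.

(i) $\Rightarrow$ (ii). Let $\mathbf X$ improve on $\boldsymbol\xi$. Convex order preserves means, which gives the first condition. For $j\in J$, let $B_j$ be a tail event of $X_j$ of probability $\alpha_j$. Let $W$ equal $0$ on $\bigcup_jB_j$ and $X$ elsewhere. Then $S_W\ge S_X-\alpha$, so $Q_W(u)\ge Q_X(u+\alpha)$. Also,
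$$
W\le\sum_{i\in I}X_i+\sum_{j\in J}X_j\one_{B_j^c}.
$$
For a tail event $B$ of $W$ of probability $\beta$, \eqref{eq:HL} gives
$$
\int_\alpha^{\alpha+\beta}Q_X\le\E[W\one_B]\le\sum_{i\in I}\int_0^\beta Q_{X_i}+\sum_{j\in J}\int_{\alpha_j}^1Q_{X_j}.
$$
By (F1), no term on the right decreases when $\mathbf X$ is replaced by $\boldsymbol\xi$.

(ii) $\Rightarrow$ (iii). We aggregate the benchmarks of each group, divide $X$ between the groups, and then divide each group total.

\emph{Step 1: aggregation.} Let $\eta=\sum_{i\in I}Q_{\xi_i}(U)$ with $U$ uniform on $(0,1)$, so that $Q_\eta=\sum_{i\in I}Q_{\xi_i}$. Let $N=n-m$. Define $w$ on $(0,N)$, up to finitely many points, by placing the other quantile functions side by side:
$$
w(j-m-1+u)=Q_{\xi_j}(u),\qquad j\in J,\ u\in(0,1).
$$
Let $z$ be the decreasing rearrangement of $w$, and let $x$ be the restriction of $Q_X$ to $(0,N)$.

Given $\alpha\in(0,N)$, put $t=z(\alpha)$. Since $|\{w>t\}|\le\alpha\le|\{w\ge t\}|$, we can choose $\alpha_j\in[\p(\xi_j>t),\p(\xi_j\ge t)]$ with sum $\alpha$. For this choice, $\sum_j\int_{\alpha_j}^1Q_{\xi_j}=\int_\alpha^Nz$. Hence \eqref{eq:crit} and continuity in $\alpha$ give
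\begin{equation}\label{eq:agg}
\int_\alpha^{\alpha+\beta}Q_X\le\int_0^\beta Q_\eta+\int_\alpha^Nz,\qquad\alpha\in[0,N],\ \beta\in[0,1].
\end{equation}
Subtracting the case $\beta=1$ from the identity $\int_0^Nx=\E[\eta]+\int_0^Nz$ gives $\int_0^\alpha x\ge\int_0^\alpha z$. Thus Lemma \ref{lem:ded} applies. Let $\delta,y^*,z^*$ be the functions it provides. They do not depend on $(\xi_i)_{i\in I}$, and $y^*=z^*=0$ on $[1,N)$.

\emph{Step 2: division between the groups.} Let $V$ be a rank of $X$. If $N\ge2$, choose $V$ so that some uniform random variable is independent of it. To do so, split the uniform variable of Assumption R into two independent ones, and use only the first to break ties on the atoms of the law of $X$. Set
$$
D=\delta(V),\qquad Y=X\wedge D=y^*(V),\qquad Z=(X-D)_+=z^*(V).
$$
Lemma \ref{lem:ded}(a) gives $\E[Z]=\int_0^Nz$, and so $\E[Y]=\E[\eta]$. Let $t\ge0$, with $a$ and $b\le1$ as in Lemma \ref{lem:ded}(b). Either $\E[(Y-t)_+]=0$ or, by \eqref{eq:agg},
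$$
\E[(Y-t)_+]=\int_a^b(x-t)-\int_a^Nz\le\int_0^{b-a}(Q_\eta-t)\le\E[(\eta-t)_+].
$$
Hence $Y\lcx\eta$ by (F1).

\emph{Step 3: the risk-averse group.} By (F2), on an auxiliary space there are $\hat Y\eqd Y$ and a uniform $\hat U$ with $\E[Q_\eta(\hat U)\mid\hat Y]=\hat Y$. Write $\psi_i(\hat Y)=\E[Q_{\xi_i}(\hat U)\mid\hat Y]$ for $i\in I$. The variables $\psi_i(Y)$ are nonnegative and sum to $Y$, and $\psi_i(Y)\lcx\xi_i$ by Jensen's inequality. Applying (F3) to them gives nonnegative comonotonic shares $X_i\lcx\xi_i$ with sum $Y$.

\emph{Step 4: the risk-seeking group.} Let $T$ be uniform on $(0,N)$, on an auxiliary space. Since $z^*$ is decreasing, Lemma \ref{lem:ded}(a) and (F1) give $w(T)\lcx z^*(T)$. Hence there is a second uniform variable $T'$ on $(0,N)$ with
$$
\E[z^*(T')\mid T]=w(T).
$$
Indeed, given $T$, draw $\zeta$ from the martingale kernel of (F2) at the point $w(T)$. Then draw $T'$ from the conditional law of a uniform point of $(0,N)$ given that $z^*$ takes the value $\zeta$ there.

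Put $\hat K=m+\lceil T\rceil\in J$. Choose a $J$-valued random variable $K$ on $\Omega$ such that $(V,K)$ has the conditional law of $(T',\hat K)$ given $T'<1$. If $N\ge2$, this uses the uniform variable independent of $V$; if $N=1$, then $K$ is constant. Set $X_j=Z\one_{\{K=j\}}$. For convex $\phi$ with $\phi(0)=0$, the vanishing of $z^*$ on $[1,N)$ and Jensen's inequality give
$$
\E[\phi(X_j)]=N\,\E\big[\phi(z^*(T'))\one_{\{\hat K=j\}}\big]\ge N\,\E\big[\phi(w(T))\one_{\{\hat K=j\}}\big]=\E[\phi(\xi_j)].
$$
Thus $X_j\gcx\xi_j$. All shares lie between $0$ and $X$, so they belong to $\cX$, and (D1)--(D3) hold by construction.
\end{proof}

Every allocation improves on itself, so Theorem \ref{th:main} contains an improvement theorem for mixed markets.

\begin{corollary}[Mixed improvement]\label{cor:imp}
Under Assumption R, for every $\mathbf X\in\mathbb A_n(X)$ there is a deductible--jackpot allocation $\mathbf X^*\in\mathbb A_n(X)$ with $X_i^*\lcx X_i$ for $i\in I$ and $X_j^*\gcx X_j$ for $j\in J$.
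\end{corollary}

Three known results appear as special cases. If the shares in $J$ are zero, Corollary \ref{cor:imp} is the comonotonic improvement theorem, which was used in the proof. If the shares in $I$ are zero, it is the counter-monotonic improvement theorem of \citet{LLWW26}, who also show that this case can fail without randomization. Finally, let $n=2$ and $\boldsymbol\xi=(X-C,\E[C])$ for an indemnity $0\le C\le X$ with $\E[C]>0$. In Lemma \ref{lem:ded}, $z$ is then constant and $\Phi$ is concave, so $D$ is constant. We recover the optimality of a straight deductible \citep{A63}, in the convex-order form of \citet{GS96}.

\section{Pareto-optimal allocations}\label{sec:4}

We next show that the class in Corollary \ref{cor:imp} consists exactly of the allocations that cannot be improved further.

\begin{theorem}\label{th:char}
Let $X\in\cX$ satisfy Assumption R. For $\mathbf X\in\mathbb A_n(X)$, the following are equivalent.
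\begin{itemize}
\item[(i)] $\mathbf X$ is a deductible--jackpot allocation.
\item[(ii)] $\mathbf X$ is Pareto optimal for $\rho_{h_1},\dots,\rho_{h_n}$, for some Lipschitz distortion functions that are strictly concave for agents in $I$ and strictly convex for agents in $J$.
\item[(iii)] $\mathbf X$ is Pareto optimal for some $\rho_1,\dots,\rho_n$ that are strictly risk averse for agents in $I$ and strictly risk seeking for agents in $J$.
\item[(iv)] Every allocation of $X$ that improves on $\mathbf X$ has the same marginal laws as $\mathbf X$.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) follow from Section \ref{sec:2}.

(i) $\Rightarrow$ (ii). We find a family of inequalities \eqref{eq:crit} that are tight at $\mathbf X$, and integrate them. Write $D=\delta(V)$, $y=Q_X\wedge\delta$ and $c=\p(Z>0)$. Since $Q_X-\delta$ is decreasing, $Z$ is a decreasing function of $V$ and $\{Z>0\}=\{V<c\}$. Also, $y=\delta$ is increasing on $(0,c)$, and $y=Q_X$ is decreasing on $(c,1)$.

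Consequently there are nested intervals $G_\beta=[\alpha(\beta),\alpha(\beta)+\beta]\subseteq[0,1]$, $\beta\in[0,1]$, each containing $c$, such that $\{V\in G_\beta\}$ is a tail event of $Y$. To obtain them, adjoin $c$ to the superlevel sets of $y$, and interpolate the endpoints linearly between $\{y>t\}$ and $\{y\ge t\}$ whenever these sets differ in length. Nesting implies that $\alpha$ is $1$-Lipschitz, with $\alpha(0)=c$ and $\alpha(1)=0$. For $j\in J$, let
$$
c_j=\p(X_j>0),\qquad\alpha_j(\beta)=\p\big(X_j>0,\ V<\alpha(\beta)\big).
$$
By (D2), the events $\{X_j>0\}$ partition $\{V<c\}$, so $\sum_j\alpha_j(\beta)=\alpha(\beta)$. Each $\alpha_j$ is continuous, with $\alpha_j(0)=c_j$ and $\alpha_j(1)=0$.

By Theorem \ref{th:main}, every $\mathbf X'\in\mathbb A_n(X)$ satisfies
\begin{equation}\label{eq:tight}
\E[X\one_{\{V\in G_\beta\}}]\le\sum_{i\in I}\int_0^\beta Q_{X_i'}+\sum_{j\in J}\int_{\alpha_j(\beta)}^1Q_{X_j'}.
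\end{equation}
Equality holds for $\mathbf X'=\mathbf X$. Indeed, by (D1), each $X_i$ with $i\in I$ is an increasing function of $Y$, so its term equals $\E[X_i\one_{\{V\in G_\beta\}}]$. For $j\in J$, the event $\{X_j>0,\,V<\alpha(\beta)\}$ is a tail event of $X_j$, and $X_j=0$ on $\{V>c\}$. So its term equals $\E[X_j\one_{\{V\in G_\beta\}}]$.

Now define
$$
g(s)=\int_0^1(s\wedge\beta)\dd\beta=s-\frac{s^2}2,\qquad
k_j(s)=\int_0^1\big(s-\alpha_j(\beta)\big)_+\dd\beta+(s-c_j)_+^2 .
$$
Integrating \eqref{eq:tight} over $\beta$ gives
$$
\int_0^1\E[X\one_{\{V\in G_\beta\}}]\dd\beta\le\sum_{i\in I}\rho_g(X_i')+\sum_{j\in J}\rho_{k_j}(X_j').
$$
Equality still holds at $\mathbf X$, because $S_{X_j}\le c_j$ on $[0,\infty)$ and so the last term of $k_j$ contributes nothing. The right derivative of $k_j$ is $|\{\beta:\alpha_j(\beta)\le s\}|+2(s-c_j)_+$. It is strictly increasing, since the continuous function $\alpha_j$ takes every value in $[0,c_j]$. Thus $h_i=g/g(1)$ and $h_j=k_j/k_j(1)$ have the shapes required in (ii). The allocation $\mathbf X$ minimizes a sum of the corresponding risks with positive weights, so it is Pareto optimal.

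(iv) $\Rightarrow$ (i). Let $\mathbf X^*$ be given by Corollary \ref{cor:imp}, with group totals $Y^*$ and $Z^*$. By (iv), it has the same marginal laws as $\mathbf X$. Then $Y\lcx Y^*$ by (F4). Also $Z\gcx Z^*$, because the means agree and, for $t\ge0$,
$$
\E[(Z-t)_+]\ge\sum_{j\in J}\E[(X_j-t)_+]=\sum_{j\in J}\E[(X_j^*-t)_+]=\E[(Z^*-t)_+].
$$
So $(Y,Z)$ improves on $(Y^*,Z^*)$ in the market with one agent of each kind. In that market $(Y^*,Z^*)$ satisfies (i), and we have proved (i) $\Rightarrow$ (iv). Hence $Y\eqd Y^*$ and $Z\eqd Z^*$.

The first identity and (F4) give (D1). The second gives $\E[\sqrt Z]=\sum_j\E[\sqrt{X_j}]$. Since $\sqrt Z\le\sum_j\sqrt{X_j}$, with strict inequality where two of the shares are positive, (D2) follows.

For (D3), let $a\in\R$. As $X$ and $Z^*$ are comonotonic and $Z^*\eqd Z$,
\begin{align*}
\E[(Y-a)_+]&=\int_0^\infty\p(X>t+a,\ Z\le t)\dd t\ \ge\int_0^\infty\big(S_X(t+a)-S_Z(t)\big)_+\dd t\\
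&=\int_0^\infty\p(X>t+a,\ Z^*\le t)\dd t=\E[(Y^*-a)_+].
\end{align*}
The two ends are equal, so the integrands agree for a.e.\ $t$, for every $a$. By right continuity, $(X,Z)\eqd(X,Z^*)$. Let $D$ equal $X-Z$ on $\{Z>0\}$ and $\infty$ elsewhere, so that $Y=X\wedge D$. Define $D^*$ from $(X,Z^*)$ in the same way. If $Z^*=(X-\delta(V))_+$, then $D^*$ equals $\delta(V)$ on $\{V<\p(Z^*>0)\}$ and $\infty$ elsewhere. It is therefore counter-monotonic with $X$. Since $(X,D)\eqd(X,D^*)$, so is $D$.
\end{proof}

Conditions (D1) and (D2) imply the two conclusions of Theorem 1(i) of \citet{GRW25}. Condition (D3) describes the division between the groups. The risk-averse group pays losses in full until the deductible is reached, and from then on its payment decreases as the loss grows. By (i) $\Rightarrow$ (ii), no further property is shared by all Pareto optima, even if only distortion risk measures are considered.

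\begin{remark}
Convex order is preserved by shifts and by a change of sign. Corollary \ref{cor:imp} and the equivalence of (i) and (iv) therefore transfer to shares with given constant lower bounds, and to nonnegative shares of a gain.
\end{remark}

\section{The Pareto frontier}\label{sec:5}

We now fix the preferences. Following \citet{GRW26}, we consider the upper risk set
$$
\mathcal R(X)=\big\{r\in\R^n:\ \text{some }\mathbf X\in\mathbb A_n(X)\text{ has }\rho_i(X_i)\le r_i\text{ for all }i\big\}.
$$
Its minimal points form the Pareto frontier. A functional $\rho$ is \emph{comonotonically convex} if
$$
\rho(\theta W+(1-\theta)W')\le\theta\rho(W)+(1-\theta)\rho(W')
$$
for all comonotonic $W,W'$ and $\theta\in[0,1]$. Every convex functional has this property, and so does every $\rho_h$, whatever the shape of $h$. A functional has the \emph{Fatou property} if $\rho(W)\le\liminf_l\rho(W_l)$ whenever $W_l\to W$ almost surely and the $W_l$ are dominated by an element of $\cX$.

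\begin{theorem}\label{th:frontier}
Let $X\in\cX$ satisfy Assumption R. Suppose that $\rho_i$ is risk averse for $i\in I$ and $\rho_j$ is risk seeking for $j\in J$.
\begin{itemize}
\item[(i)] With $D$ ranging over the $[0,\infty]$-valued random variables counter-monotonic with $X$,
$$
\dsquare_{i=1}^n\rho_i(X)=\inf_D\Big\{\dsquare_{i\in I}\rho_i(X\wedge D)+\dsquare_{j\in J}\rho_j\big((X-D)_+\big)\Big\}.
$$
\item[(ii)] If all $n$ functionals are comonotonically convex, then $\mathcal R(X)$ is convex, and every Pareto-optimal allocation minimizes $\sum_i\lambda_i\rho_i(X_i)$ for some $\lambda\in\R^n_+\setminus\{0\}$.
\item[(iii)] If all $n$ functionals have the Fatou property, then $\mathcal R(X)$ is closed, and for every $\lambda\in\R^n_+$ some deductible--jackpot allocation minimizes $\sum_i\lambda_i\rho_i(X_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Allocations of $X\wedge D$ and $(X-D)_+$ combine into an allocation of $X$, which gives ``$\le$''. Corollary \ref{cor:imp} gives ``$\ge$''.

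(ii) Take $\mathbf X',\mathbf X''\in\mathbb A_n(X)$ and $\theta\in[0,1]$. With $U$ uniform on $(0,1)$, let
$$
\xi_i=\theta Q_{X_i'}(U)+(1-\theta)Q_{X_i''}(U),\qquad i=1,\dots,n.
$$
Then $Q_{\xi_i}=\theta Q_{X_i'}+(1-\theta)Q_{X_i''}$. The conditions in Theorem \ref{th:main}(ii) hold for $\mathbf X'$ and $\mathbf X''$, and they are linear in the quantile functions. So they hold for $\boldsymbol\xi$, and some allocation $\mathbf X$ improves on $\boldsymbol\xi$. For every agent,
$$
\rho_i(X_i)\le\rho_i(\xi_i)\le\theta\rho_i(X_i')+(1-\theta)\rho_i(X_i'').
$$
Hence $\mathcal R(X)$ is convex. If $r$ is the risk vector of a Pareto optimum, then $\mathcal R(X)$ is disjoint from the open convex set $r-(0,\infty)^n$. A separating hyperplane provides $\lambda$.

(iii) Let $(\mathbf X^l)$ be any sequence of allocations. The functions $Q_{X_i^l}$ are decreasing and bounded by $Q_X$. By Helly's theorem, along a subsequence they converge on $(0,1)$ to decreasing functions $q_i$. By dominated convergence, the benchmarks $\xi_i=q_i(U)$ satisfy Theorem \ref{th:main}(ii). So there is a deductible--jackpot allocation $\mathbf X$ such that, along the subsequence,
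$$
\rho_i(X_i)\le\rho_i(\xi_i)\le\liminf_l\rho_i(X_i^l),\qquad i=1,\dots,n.
$$
Closedness follows by taking allocations associated with a convergent sequence in $\mathcal R(X)$. Attainment follows by taking a minimizing sequence.
\end{proof}

The convexity proofs of \citet{GRW26} average two allocations state by state when the agents are risk averse, and choose between them at random when the agents are risk seeking. In a mixed market, either operation can hurt one group. The proof of (ii) averages the quantile functions instead, and Theorem \ref{th:main} turns the resulting benchmarks into an allocation.

\section{Applications to distortion risk measures}\label{sec:6}

We return to the model of \citet{GRW25}, with $\cX=L^\infty_+$. For functions on $[0,1]$, the inf-convolution $\dsquare_lf_l(s)$ is the infimum of $\sum_lf_l(s_l)$ over $s_l\ge0$ with sum $s$. For $\lambda\in\R^n_+$, let
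$$
g_\lambda=\bigwedge_{i\in I}\lambda_ih_i,\qquad k_\lambda=\dsquare_{j\in J}\lambda_jh_j,\qquad h_\lambda=g_\lambda\dsquare k_\lambda.
$$
For unit weights, $g_\lambda$ and $k_\lambda$ are the two representative distortions of that paper.

\begin{proposition}\label{pr:dist}
Let $X\in L^\infty_+$. Let $h_1,\dots,h_n$ be continuous distortion functions, concave for agents in $I$ and convex for agents in $J$. For every $\lambda\in\R^n_+$,
\begin{equation}\label{eq:value}
\inf_{\mathbf X\in\mathbb A_n(X)}\sum_{i=1}^n\lambda_i\rho_{h_i}(X_i)=\rho_{h_\lambda}(X).
\end{equation}
Under Assumption R, the infimum is attained, every Pareto optimum attains it for some $\lambda\ne0$, and
\begin{equation}\label{eq:set}
\mathcal R(X)=\big\{r\in\R^n:\ \lambda\cdot r\ge\rho_{h_\lambda}(X)\text{ for all }\lambda\in\R^n_+\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Write $g=g_\lambda$ and $k=k_\lambda$. Both are continuous and increasing, $g$ is concave, and $k$ is convex. For a rank $V$ of $X$ and a measurable function $\pi$ with $0\le\pi\le S_X$, consider
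\begin{equation}\label{eq:layers}
Z=\int_0^\infty\one_{\{V<\pi(t)\}}\dd t,\qquad Y=X-Z=\int_0^\infty\one_{\{\pi(t)\le V<S_X(t)\}}\dd t.
\end{equation}
Since $Z$ is a decreasing function of $V$, we have
\begin{equation}\label{eq:k}
\rho_k(Z)=\E[k'(V)Z]=\int_0^\infty k(\pi(t))\dd t.
\end{equation}

Suppose first that Assumption R holds. For the lower bound, Corollary \ref{cor:imp} lets us take a deductible--jackpot allocation, with $D=\delta(V)$. The event $\{Y\le t<X\}=\{D\le t\}\cap\{X>t\}$ has the form $\{V<\pi(t)\}$. So \eqref{eq:layers} holds with $\pi=S_X-S_Y$. By (D1) and comonotonic additivity, the weighted risks in $I$ sum to at least $\rho_g(Y)$. By (D2), $\sum_{j}S_{X_j}=S_Z$ on $[0,\infty)$, so those in $J$ sum to at least $\rho_k(Z)$. By \eqref{eq:k}, the total is at least
$$
\int_0^\infty\big(g(S_X(t)-\pi(t))+k(\pi(t))\big)\dd t\ \ge\ \rho_{h_\lambda}(X).
$$

For the upper bound, let $\pi(t)$ be the smallest minimizer of $p\mapsto g(S_X(t)-p)+k(p)$ on $[0,S_X(t)]$, which is measurable in $t$. Define $Y$ and $Z$ by \eqref{eq:layers}. If $V'$ is a rank of $Y$, then \eqref{eq:HL} applied to $g'(V')$ gives
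$$
\rho_g(Y)=\E[g'(V')Y]\le\int_0^\infty g(S_X(t)-\pi(t))\dd t.
$$
Hence $\rho_g(Y)+\rho_k(Z)\le\rho_{h_\lambda}(X)$.

It remains to divide the group totals, for which we use the usual constructions; compare \citet{GRW24}. Let $\iota(t)$ be the first $i\in I$ that minimizes $\lambda_ih_i(S_Y(t))$, and put $X_i=\int_0^Y\one_{\{\iota(t)=i\}}\dd t$. These shares have weighted risks summing to $\rho_g(Y)$. Next, apply (F3) to a measurable optimal split of a uniform variable in the definition of $k$. This gives increasing $1$-Lipschitz functions $f_j\ge0$ on $[0,1]$ that sum to the identity and satisfy $\int_0^1\sum_j\lambda_jh_j(f_j)\le\int_0^1k$. The reverse inequality holds pointwise, so $\sum_j\lambda_jh_j(f_j)=k$ by continuity. Choose $V$ as in Step 2 of Theorem \ref{th:main} and $K$ with $\p(K=j\mid V)=f_j'(V)$, and put $X_j=Z\one_{\{K=j\}}$. Then $S_{X_j}=f_j(S_Z)$ on $[0,\infty)$, so these weighted risks sum to $\rho_k(Z)$. This proves \eqref{eq:value} and attainment.

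Each $\rho_{h_i}$ is comonotonically convex and has the Fatou property. Theorem \ref{th:frontier} gives the claim on Pareto optima and shows that $\mathcal R(X)$ is closed and convex. As an upper set, $\mathcal R(X)$ is then the intersection of its supporting half-spaces with normals in $\R^n_+$, which is \eqref{eq:set}.

Finally, drop Assumption R. The lower bound in \eqref{eq:value} follows by passing to $\Omega\times[0,1]$. For the upper bound, $X^\varepsilon=\varepsilon\lceil X/\varepsilon\rceil$ takes finitely many values, so it satisfies Assumption R on the atomless space $\Omega$. Multiply a minimizing allocation of $X^\varepsilon$ by $X/X^\varepsilon\le1$, with $0/0=0$. This gives an allocation of $X$ with weighted risk at most $\rho_{h_\lambda}(X)+\varepsilon h_\lambda(1)$. Let $\varepsilon\downarrow0$.
\end{proof}

The following example shows a deductible that is not constant.

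\begin{example}
Let $n=2$, $h_1(s)=2s-s^2$ and $h_2(s)=s^3$, with unit weights. \citet[Example 7]{GRW25} consider this pair for a Bernoulli loss. Take instead $X$ uniform on $(0,1)$, so that $V=1-X$. The derivative of $p\mapsto h_1(1-t-p)+h_2(p)$ is $3p^2-2p-2t$. Hence
$$
\pi(t)=\min\Big\{1-t,\ \frac{1+\sqrt{1+6t}}3\Big\},\qquad t\in[0,1].
$$
By \eqref{eq:layers}, total risk is minimized by
$$
X_1=X\wedge D,\qquad X_2=(X-D)_+,\qquad D=\tfrac12(1-X)(1-3X)_+ .
$$
The risk-averse agent pays losses up to $1-\sqrt{2/3}\approx0.184$ in full. That agent's payment then declines, and it is zero for $X\ge1/3$. The allocation is neither comonotonic nor counter-monotonic.
\end{example}

\section{Conclusion}\label{sec:7}

For nonnegative shares and under Assumption R, risk attitudes alone determine the possible forms of efficient sharing in a mixed market. Every allocation can be improved to a deductible--jackpot allocation, and no such allocation can be strictly improved. The criterion behind this result is linear in quantile functions, which explains why weighted sums recover the whole Pareto frontier for concave and convex distortions. We have not treated markets in which risk-seeking agents face both lower and upper bounds on their shares, nor the existence of competitive equilibria.

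\end{document}
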